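\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A freezing transition for Adaptive MCMC\\ on targets with a boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive Markov Chain Monte Carlo (AMCMC) algorithms often raise the scale of a
Metropolis proposal after an acceptance and lower it after a rejection. Basak and
Biswas studied this rule for smooth targets, with a small constant gain $h$ and target
acceptance rate $1-qh$. We ask whether the rule can bring the chain to a halt when the
target has a boundary. It can, and the threshold is universal. Take any positive
continuous density on a smooth compact domain in any dimension, and let $h$ be small.
If $q<2/\pi^2$, then almost surely the scale decays exponentially and the chain
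converges to a boundary point. If $q>2/\pi^2$, the chain is stable. We also find the
threshold for each negative moment of the scale, and the freezing threshold for every
power law at the boundary. Finally, on a sufficiently sharp integrable pole, freezing
occurs at every fixed acceptance rate above $1/3$, including the customary $0.44$.
\end{abstract}

\noindent\textbf{Keywords and phrases}: Adaptive MCMC, Diffusion approximation,
Boundary layer, Lyapunov function, Phase transition.\\
\textbf{AMS Subject classification}: 60J22, 60J05, 65C05, 65C40.

\section{Introduction}

Markov Chain Monte Carlo (MCMC) methods explore a density $\psi$ by running a chain
that leaves $\psi$ invariant. The Random Walk Metropolis sampler does so by proposing a
Normal step and accepting it with a probability given by a ratio of values of $\psi$.

Its efficiency depends on the scale $\theta$ of the step. Following Gelman \textit{et
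al.}\ \cite{GRG}, one usually aims at an acceptance rate near $0.44$ in one dimension
and near $0.234$ in high dimension. In Adaptive MCMC (AMCMC), developed by Haario
\textit{et al.}\ \cite{HST}, the proposal is tuned during the run. General convergence
results, such as those of Roberts and Rosenthal \cite{RR}, require the adaptation to
die out.

Basak and Biswas \cite{BB1,BB2} considered a sequence of chains in each of which the
adaptation goes on for ever. The gain is a constant $h$, the target acceptance rate is
$1-qh$, and the position and scale converge to a degenerate diffusion as $h\to0$. Their
study of the Normal target in \cite{BB2} rests on bounds, uniform in time, for all
moments of $\eta=1/\theta$. Such bounds express that the sampler keeps moving.

In this paper we ask whether the same chains keep moving when the target has a
boundary, for instance when the Normal density is truncated. There is a feedback which
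might stop them. Proposals that leave the support are rejected, rejections shorten the
steps, and shorter steps keep the chain near the boundary. We show that this feedback
stops the chain if $q<2/\pi^2$ and fails to do so if $q>2/\pi^2$. The constant depends
neither on the dimension, nor on the domain, nor on the density. All our results
concern the discrete algorithm itself, over an infinite time horizon.

The closest earlier results are stability theorems. Vihola \cite{V1} proved that the
scale stays away from zero on compactly supported targets bounded above and below,
provided the gains are square summable and the target acceptance rate is below $1/2$.
He uses the fact that at small scales the boundary looks like a hyperplane, as we do in
Lemma \ref{flat}. Andrieu \textit{et al.}\ \cite{ATV} obtain recurrence for smooth
positive targets from joint Lyapunov functions, in a framework that allows constant
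gains. For covariance adaptation, the question of collapse was studied in \cite{V2}. We
know of no earlier example of freezing for the rule considered here.

A related effect, premature convergence, is known for evolution strategies in
optimisation; see Arnold and Brauer \cite{AB}, Chotard \textit{et al.}\ \cite{CAH} and
Glasmachers \cite{Gl}. From \cite{AB,CAH} we take the idea of following the distance to
the boundary in units of the step size. In those two papers selection drives the
iterates towards the boundary, whereas our chain freezes even on a uniform target. We
also use the method of perturbed test functions (see Kushner \cite{Ku}) and a form of
the filling scheme of Chacon and Ornstein \cite{CO}.

Section \ref{defs} describes the targets and the algorithm. Section \ref{main} states
three theorems and proves them in its subsections. Section \ref{concl} lists what
remains open.

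\section{Definitions}\label{defs}

Let $D\subset\mathbb R^d$ be a bounded open set with $C^2$ boundary, and let $\rho$ be
the signed distance to $\partial D$, positive in $D$. The function $\rho$ is
$1$-Lipschitz, and near $\partial D$ it is $C^1$ with $|\nabla\rho|=1$. The target
density is
\begin{equation}\label{target}
\psi=\rho^{\,a}\psi_0\ \text{ in } D,\qquad \psi=0\ \text{ outside } D,
\end{equation}
where $a>-1$ and $\psi_0$ is continuous and strictly positive on $\overline D$. Uniform
and truncated Normal densities have $a=0$. The Beta$(a+1,a+1)$ density is an example
for general $a$.

Fix a gain $h>0$ and a target acceptance rate $p\in(0,1)$. The algorithm is as follows.
\begin{enumerate}
\item Start from a point $(X_0,\theta_0)\in D\times(0,\infty)$, with $k=0$.
\item Draw $\epsilon_{k+1}\sim N(0,I_d)$. Let $\xi_{k+1}=1$ with probability
$\min\{1,\psi(X_k+\theta_k\epsilon_{k+1})/\psi(X_k)\}$, and $\xi_{k+1}=0$ otherwise.
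\item Put $X_{k+1}=X_k+\xi_{k+1}\theta_k\epsilon_{k+1}$ and
$\theta_{k+1}=\theta_k e^{h(\xi_{k+1}-p)}$.
\item Increase $k$ by one and return to Step 2.
\end{enumerate}
We write $K$ for the transition kernel of $(X_k,\theta_k)$. The standard Normal density
and distribution function are $\phi$ and $\Phi$, and throughout
\[
c=1/\sqrt{2\pi}.
\]
The letter $C$ denotes a positive constant that may change from line to line.

The $n$th chain of \cite{BB1,BB2} has $h=n^{-1/2}$ and $p=1-qh$, where $q>0$ is fixed,
and its scale variable is $\vartheta=\theta/h$. For smooth positive $\psi$ on
$\mathbb R$, the limit obtained in \cite{BB1} on the time scale $t=kh^2$ is
\[
dX_t=\frac{\vartheta_t^2}{2}\frac{\psi'(X_t)}{\psi(X_t)}\,dt+\vartheta_t\,dW_t,\qquad
d\vartheta_t=\vartheta_t\Bigl(q-c\,\vartheta_t\frac{|\psi'(X_t)|}{\psi(X_t)}\Bigr)dt .
\]
We use this scaling, but no result of those papers.

We say that the chain \emph{freezes} if, from every starting point, almost surely
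\[
\limsup_{k\to\infty}\frac1k\log\theta_k<0
\quad\text{and}\quad X_k \text{ converges to a point of }\partial D .
\]
We say that it is \emph{stable} if there is $s>0$ such that
$\sup_kE(\theta_k^{s}+\theta_k^{-s})<\infty$ from every starting point. In that case
$(X_k,\log\theta_k)$ is tight in $\overline D\times\mathbb R$, and
$P(\theta_k\to0)=0$ by Fatou's lemma.

\section{Main result}\label{main}

Put
\[
q_c(a)=\infty\ \ (-1<a<0),\qquad q_c(0)=\frac{2}{\pi^2},\qquad q_c(a)=0\ \ (a\ge1).
\]
For $0<a<1$ let $q_c(a)$ be the solution $q$ of
\begin{equation}\label{qc}
(1-a)\int_0^\infty t^{a-2}\bigl(e^{at/\sqrt{\pi q}}-1\bigr)e^{-t^2/2}\,dt
=\int_0^\infty t^{a}e^{-t^2/2}\,dt .
\end{equation}
There is exactly one, since the left side is continuous in $q$ and decreases strictly
from $\infty$ to $0$.

\begin{thm}\label{T1}
Let $a>-1$, $q>0$ and $q\ne q_c(a)$. There is $h_0>0$, depending only on $a$ and $q$,
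such that for $h\le h_0$, $p=1-qh$ and every target (\ref{target}), the chain freezes
if $q<q_c(a)$ and is stable if $q>q_c(a)$. When $a\ge1$, it is stable for all $h>0$ and
all $p\in(0,1)$.
\end{thm}

For $a=0$ the constant $2/\pi^2$ is the end point of a curve of thresholds, one for
each moment of $\eta_k=1/\theta_k$. Define
\[
Q(s)=\frac2\pi\left(\frac{\Gamma(1+s/2)}{\Gamma((1+s)/2)}\right)^2 ,
\]
so that $Q(0)=2/\pi^2$, $Q(1)=1/2$, $Q(2)=8/\pi^2$, and $Q(s)\sim s/\pi$ as
$s\to\infty$.

\begin{thm}\label{T2}
Let $a=0$, $s>0$ and $p=1-qh$, with $h$ small enough in terms of $q$ and $s$ only.
If $q>Q(s)$, then $\sup_kE\eta_k^{s}<\infty$. If $q<Q(s)$, then
$E(\theta_k+\rho(X_k))^{-s}$ tends to infinity exponentially fast, and hence so do
$E\eta_k^s$ and $E\rho(X_k)^{-s}$. Both statements hold from every starting point.
\end{thm}

Freezing is not confined to acceptance rates close to one.

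\begin{thm}\label{T3}
Let $1/3<p<1$. For every sufficiently small $h>0$ there is $a_0(h,p)>-1$ such that the
chain freezes on every target (\ref{target}) with $-1<a<a_0$.
\end{thm}

\begin{rmk}
The following heuristic explains the constant; it is not part of the proof. Let $a=0$.
When $\theta$ is small, $Z=h\rho(X)/\theta$ moves like the reflected
Ornstein--Uhlenbeck process $dZ=-qZ\,dt+dW$, whose stationary density at $0$ is
$2\sqrt{q/\pi}$. A proposal is rejected with probability $\Phi(-Z/h)$, and
$\int_0^\infty\Phi(-y)\,dy=c$. So the rejection rate is about
$2ch\sqrt{q/\pi}=h\sqrt{2q}/\pi$, however small $\theta$ has become. If this exceeds
the desired rate $qh$, that is if $q<2/\pi^2$, the scale never stops shrinking.
\end{rmk}

Sections \ref{red}--\ref{exp} set up the tools. Theorems \ref{T1}, \ref{T2} and
\ref{T3} are then proved in Sections \ref{crit}, \ref{mom} and \ref{fixed}.

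\subsection{Reduction to the half-line}\label{red}

Consider one step of the algorithm for the density $x^a$ on $(0,\infty)$, and let $y$
be the ratio of position to scale. Let $\epsilon\sim N(0,1)$, and given $\epsilon$ let
$\xi$ be Bernoulli with parameter
\[
\alpha(y,\epsilon)=\min\{1,(1+\epsilon/y)^a\}\,\mathbf 1\{\epsilon>-y\},
\qquad \alpha(0,\epsilon)=\alpha(0+,\epsilon).
\]
The increment of the logarithm of the scale, and the new ratio, are
\[
\ell=h(\xi-p),\qquad Y=(y+\xi\epsilon)e^{-\ell}.
\]
Call a continuous $u:[0,\infty)\to\mathbb R$ \emph{regular of index $\kappa$} if
$u(y)-\kappa\log y$ has a finite limit at infinity. Then $u-\kappa\log(1+y)$ is
bounded, so
\begin{equation}\label{dom}
|u(Y)-u(y)|\le C(1+|\epsilon|).
\end{equation}
For such $u$ and for $s\in\mathbb R$ define
\[
R_{s,u}(y)=E\,e^{-s\ell+u(Y)-u(y)},\qquad
\mathcal Du(y)=E\bigl(\ell+u(Y)-u(y)\bigr),
\]
and on $D\times(0,\infty)$ define
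\begin{equation}\label{F}
F(x,\theta)=\theta^{-s}e^{u(\rho(x)/\theta)}\asymp
\theta^{-s}\bigl(1+\rho(x)/\theta\bigr)^{\kappa}.
\end{equation}
By dominated convergence,
\begin{equation}\label{Rinf}
\lim_{y\to\infty}R_{s,u}(y)=e^{-(s+\kappa)h(1-p)} .
\end{equation}

\begin{lem}\label{flat}
For fixed $h,p,s$ and regular $u$,
\[
\lim_{\theta\to0}\ \sup_{x\in D}\
\Bigl|\frac{KF(x,\theta)}{F(x,\theta)}-R_{s,u}\bigl(\rho(x)/\theta\bigr)\Bigr|=0 .
\]
\end{lem}

\begin{proof}
It suffices to consider sequences with $\theta_j\to0$, $x_j\to x\in\overline D$ and
$\rho(x_j)/\theta_j\to y\in[0,\infty]$. Both terms are Gaussian integrals, and since
$\rho$ is $1$-Lipschitz both integrands are at most $e^{C(1+|\epsilon|)}$. For fixed
$\epsilon$, the factor that $\psi_0$ contributes to the acceptance ratio tends to $1$.

If $y=\infty$, the acceptance probabilities tend to $1$ and both terms tend to the
limit in (\ref{Rinf}). If $y<\infty$, then $x\in\partial D$ and
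\[
\rho(x_j+\theta_j\epsilon)/\theta_j\to y+\nabla\rho(x)\cdot\epsilon ,
\]
where $\nabla\rho(x)\cdot\epsilon$ is standard Normal. For almost every $\epsilon$ the
acceptance probability tends to $\alpha(y,\nabla\rho(x)\cdot\epsilon)$. So both terms
tend to $R_{s,u}(y)$.
\end{proof}

\begin{lem}\label{criteria}
Let $u$ be regular of index $\kappa$.
\begin{enumerate}
\item[(a)] If $s<0$ and $\sup R_{s,u}<1$, the chain freezes.
\item[(b)] If $s>0$ and $\sup R_{s,u}<1$, the chain is stable, and
$\sup_kE\theta_k^{-s'}<\infty$ for $s'=s+\min(\kappa,0)>0$.
\item[(c)] If $s>0$ and $\inf R_{s,u}>1$, then $E(\theta_k+\rho(X_k))^{-s}$ grows
exponentially.
\item[(d)] If $\sup\mathcal Du<0$, the chain freezes. If $\inf\mathcal Du>0$, it is
stable.
\end{enumerate}
\end{lem}

\begin{proof}
We begin with two facts that hold for all parameters.

\emph{Large scales.} The acceptance probability is at most
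$|D|(2\pi\theta^2)^{-d/2}$. So for each $t>0$ there is $\lambda<1$ with
$K\theta^t\le\lambda\theta^t+C$. Therefore
\begin{equation}\label{up}
\sup_kE\theta_k^t<\infty,\qquad \liminf_k\theta_k<\infty\ \text{ a.s.}
\end{equation}

\emph{Access to the boundary.} Given $0<\theta_-\le\theta_+$ and $\delta>0$, there is
$N$ with
\begin{equation}\label{access}
\inf_{x\in D,\ \theta_-\le\theta\le\theta_+}
P_{x,\theta}\bigl(\rho(X_N)\le\theta_N\le\delta\bigr)>0 .
\end{equation}
To see this, choose $N$ with $\theta_+e^{h-Nhp}\le\delta$ and put
$\delta'=\theta_-e^{-Nhp}$, so that $\theta_k\ge\delta'$ for $k\le N$. Each of the
first $N$ proposals then leaves $D$ with conditional probability at least
$P(\delta'|\epsilon|>\operatorname{diam}D)$. If $\rho(x)\le\delta'$, let all $N$
proposals be rejected. Otherwise let the first one be accepted in
$\{\delta'/2\le\rho\le\delta'\}$ and let the others be rejected. This first move has
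probability bounded below, because $\psi$ is bounded above and below on
$\{\rho\ge\delta'/2\}$.

(a) By Lemma \ref{flat} there are $\theta_*>0$ and $\lambda<1$ with $KF\le\lambda F$ on
$\{\theta\le\theta_*\}$. By (\ref{Rinf}) we have $\kappa>|s|$, so
$F\ge C^{-1}(\theta+\rho)^{|s|}$. Let $\tau=\inf\{k:\theta_k>\theta_*\}$. Then
$\lambda^{-(k\wedge\tau)}F(X_{k\wedge\tau},\theta_{k\wedge\tau})$ is a non-negative
supermartingale. This has two consequences. First, $\theta_k+\rho(X_k)$ decays
exponentially almost surely on $\{\tau=\infty\}$. Second,
\[
P_{x,\theta}(\tau<\infty)\le C\theta_*^{-|s|}F(x,\theta)\le\tfrac12
\quad\text{if }\rho(x)\le\theta\le\delta\text{ and $\delta$ is small.}
\]

Let $\Omega_*$ be the event that $\theta_k\le\theta_*$ for all large $k$. By
(\ref{access}), $P_{x,\theta}(\Omega_*)$ is bounded below on $D\times[\theta_*,M]$ for
each $M$. The increments of $\log\theta_k$ are bounded, so by (\ref{up}) almost every
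path outside $\Omega_*$ visits one of these sets infinitely often. But
$P_{X_k,\theta_k}(\Omega_*)\to0$ almost surely outside $\Omega_*$, by L\'evy's zero-one
law. Hence $P(\Omega_*)=1$. By the Markov property, $\theta_k+\rho(X_k)$ decays
exponentially almost surely. Thus $\sum_k\theta_k|\epsilon_{k+1}|<\infty$, and $X_k$
converges to a point where $\rho=0$.

(b) As $F$ is bounded on $\{\theta\ge\theta_*e^{-h}\}$, Lemma \ref{flat} gives
$KF\le\lambda F+C$ everywhere, with $\lambda<1$. So $EF(X_k,\theta_k)$ is bounded. Now
$s'>0$ by (\ref{Rinf}), and $F\ge C^{-1}\theta^{-s'}$ for $\theta\le1$ by (\ref{F}).
Combine this with (\ref{up}).

(c) In the same way $KF\ge\lambda F-C$ with $\lambda>1$. With $M=C/(\lambda-1)$ this
gives $K(F-M)^+\ge\lambda(F-M)^+$. By (\ref{access}),
$E(F(X_N,\theta_N)-M)^+>0$ for some $N$, so $EF(X_k,\theta_k)$ grows exponentially.
Finally $\kappa<-s$ by (\ref{Rinf}), so $F\le C(\theta+\rho)^{-s}$.

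(d) By (\ref{dom}), $R_{-t,tu}=1+t\,\mathcal Du+O(t^2)$ uniformly in $y$. Apply (a)
with a small $t>0$, or (b) with a small $t<0$.
\end{proof}

From here on $d$, $D$ and $\psi_0$ play no part.

\subsection{A corrector for the boundary layer}

Let $Pw(y)=Ew(y+\xi\epsilon)$ be the Metropolis kernel on the half-line with unit
scale. It is reversible for $y^a\,dy$:
\begin{equation}\label{rev}
y^a(P-I)w(y)=\int_0^\infty j(x,y)\bigl(w(x)-w(y)\bigr)dx,\qquad
j(x,y)=\phi(x-y)\min(x^a,y^a).
\end{equation}
The half-line objects make sense for $a=-1$ too, and we shall need that case. Put
$r(y)=1-E\xi$ and $m(y)=E(\xi\epsilon)$. For $|\epsilon|\le y/2$ we have
$\alpha=1+\min(a\epsilon,0)/y+O(\epsilon^2/y^2)$. Hence, uniformly in $y\ge0$,
\begin{equation}\label{rm}
yr(y)=c|a|+O\Bigl(\frac1{1+y}\Bigr),\quad
ym(y)=\frac a2+O\Bigl(\frac1{1+y}\Bigr),\quad
E(1-\xi)(1+\epsilon^2)=O\Bigl(\frac1{1+y}\Bigr).
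\end{equation}
For $a=0$ we have exactly $r(y)=\Phi(-y)$ and $m(y)=\phi(y)$.

Within a few steps of the boundary, the drift of our test functions will have the right
sign only on average. The next lemma turns this into a pointwise inequality.

\begin{lem}\label{corr}
Let either $0\le a<1$ and $S=[0,\infty)$, or $a=-1$ and $S=(0,\infty)$. Let $B$ be
continuous on $S$ and non-positive outside a compact subset of $S$, with
$\int B(y)y^a\,dy\in[-\infty,0)$. Then there is a smooth $\chi\le0$ with compact
support in $S$ such that $B+(P-I)\chi<0$ on $S$.
\end{lem}

\begin{proof}
Multiplying $B$ by a cutoff equal to $1$ on a large compact set increases $B$ and keeps
its integral negative. So we may assume that $B$ has compact support. Choose
$\tilde B\in C_0(S)\cap L^1(y^ady)$ with $\tilde B>B$ and $\int\tilde By^a\,dy<0$. Put
\[
g_0=0,\qquad g_{n+1}=(Pg_n-\tilde B)^+ .
\]
These functions lie in $C_0(S)$, and they increase to a limit $g$ with
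$g\ge Pg-\tilde B$.

\underline{Step 1:} \emph{$g$ is infinite on a set of positive measure.} Suppose not.
Let $w(y)=M(1-y/N)^+$ and $v=(w-g)^+$, and write $\Delta v=v(x)-v(y)$, and so on. Since
$\Delta v\,\Delta(w-g)\ge(\Delta v)^2$,
\[
\Delta v\,\Delta g\le\Delta v\,\Delta w-(\Delta v)^2\le\tfrac14(\Delta w)^2 .
\]
By (\ref{rev}),
\[
-\int\tilde Bv\,y^ady\le\int v\,(g-Pg)\,y^ady
=\frac12\iint j\,\Delta v\,\Delta g\le\frac18\iint j\,(\Delta w)^2 .
\]
The symmetrisation is legitimate. Indeed, where $v(y)>0$ we have $y<N$, $g(y)\le M$ and
$\int j(x,y)g(x)\,dx\le y^a(M(1-r)+\tilde B)(y)$, and $y^a(1-r)$ is integrable on
$(0,N)$. (For $a=-1$, $1-r=O(y\log(1/y))$ near $0$.)

Now $\int j(x,y)(x-y)^2dx$ is at most $y^a$ if $a\ge0$, and at most $1$ if $a=-1$. So
the last double integral is $O(M^2N^{\max(a,0)-1})$. Letting $N\to\infty$ gives
$\int\tilde B\,(M-g)^+y^ady\ge0$. Dividing by $M$ and letting $M\to\infty$ gives
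$\int\tilde By^ady\ge0$, a contradiction.

\underline{Step 2:} By Step 1 and monotone convergence, $Pg_n\to\infty$ uniformly on
compact subsets of $S$. Fix $n$ with $g_n>1$ on the support of $B$, and put
$\chi_0=-(g_n-1)^+$, which has compact support. Where $g_n>1$,
\[
(P-I)\chi_0\le g_n-Pg_n\le g_n-Pg_{n-1}=-\tilde B<-B .
\]
Elsewhere $B=0$ and $(P-I)\chi_0=P\chi_0<0$. Finally, approximate $\chi_0$ uniformly by
a smooth $\chi\le0$ supported in a fixed compact neighbourhood of the support of
$\chi_0$. The strict inequality persists on that neighbourhood by compactness, and
outside it because $P\chi<0$.
\end{proof}

\subsection{Expansion for small gain}\label{exp}

In this subsection $p=1-qh$ and $z=hy$. For smooth $v$ on $[0,\infty)$ define
\[
\mathcal Lv=\frac12v'+\frac a2\,\frac{v(z)-v(0)}{z}+(c|a|-qz)v,\qquad
\mathcal H_sv=\mathcal Lv+\frac12v^2-qs .
\]

\begin{lem}\label{expand}
Let $U$ be smooth on $[0,\infty)$, with $v=U'$ equal to $\kappa/z$ for large $z$. Let
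$\chi$ be smooth with $|\chi|+|\chi'|\le Ce^{-y}$. Then $u(y)=U(hy)+h\chi(y)$ is
regular of index $\kappa$, and as $h\to0$, uniformly in $y$,
\begin{equation}\label{expansion}
R_{s,u}(y)=1+h\bigl[sr+v(0)m+(P-I)\chi\bigr](y)+h^2\,\mathcal H_sv(z)
+O\Bigl(h^3+\frac{h^2}{1+y}\Bigr).
\end{equation}
\end{lem}

\begin{proof}
We have $\ell=qh^2-h(1-\xi)$ and $hY=(z+h\xi\epsilon)e^{-\ell}$. Put
$G=-s\ell+U(hY)-U(z)$. The functions $v,v',v'',zv,(zv)'$ and $z(zv)'$ are bounded. So
Taylor's formula gives
\[
e^{G}-1=\begin{cases}
h\epsilon v+h^2\bigl[\tfrac12\epsilon^2(v'+v^2)-q(s+zv)\bigr]+O(h^3e^{|\epsilon|}),
&\xi=1,\\[2pt]
h(s+zv)+O(h^2),&\xi=0 .
\end{cases}
\]
By (\ref{rm}), up to the error allowed in (\ref{expansion}),
\[
Ee^G=1+h\bigl[mv+r(s+zv)\bigr]+h^2\bigl[\tfrac12(v'+v^2)-q(s+zv)\bigr].
\]
Write $hm(v-v(0))=h^2\,ym\,(v-v(0))/z$ and $hrzv=h^2\,yr\,v$, and use (\ref{rm}) again.
This proves (\ref{expansion}) for $\chi=0$.

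In general $e^G$ is multiplied by $e^{h(\chi(Y)-\chi(y))}$. We have
$e^G=1+O(he^{|\epsilon|})$ and
\[
|\chi(Y)|+|\chi(y)|\le Ce^{|\epsilon|-y/2},\qquad
|\chi(Y)-\chi(y+\xi\epsilon)|\le Che^{|\epsilon|-y/2}.
\]
So the expectation changes by $h(P-I)\chi+O(h^2e^{-y/2})$.
\end{proof}

Call a smooth $v$ on $[0,\infty)$ \emph{admissible of index $\kappa$} if $zv\to\kappa$
and $v'\to0$ at infinity. Such a $v$ can be made equal to $\kappa/z$ on
$[N+1,\infty)$ by interpolating on $[N,N+1]$ with a translate of a fixed smooth cutoff.
On $[N,\infty)$ the old and the new $\mathcal H_sv$ are both $-q(\kappa+s)+o(1)$ as
$N\to\infty$. So this operation, which we call \emph{straightening}, changes
$\mathcal H_sv$ by as little as we like in the supremum norm.

\begin{lem}\label{transfer}
Let $0\le a<1$, and let $v$ be admissible of index $\kappa$ with $v(0)=-2cs$. If
$\sup\mathcal H_sv<0$, then for all small $h$ there is a regular $u$ of index $\kappa$
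with $\sup R_{s,u}<1$. If $\inf\mathcal H_sv>0$, the same holds with $\inf R_{s,u}>1$.
\end{lem}

\begin{proof}
Consider the first case. Straighten $v$ and subtract $\delta\zeta$, where $\zeta$ is
smooth with compact support and $\zeta(0)=1$. For small $\delta>0$ we still have
$\sup\mathcal H_sv<0$, and now $v(0)=-2cs-\delta$. Let $e_1(y)=e^{-y}$ and
\[
B=sr+v(0)m-(P-I)e_1=s(r-2cm)-\delta m-(P-I)e_1 .
\]
If $a>0$, then $B\sim-\delta a/(2y)$ at infinity by (\ref{rm}), so
$\int By^ady=-\infty$. If $a=0$, then $B\sim-(\sqrt e-1)e^{-y}$. Also $\int r=c$,
$\int m=1/2$, and $\int(P-I)e_1=0$ by (\ref{rev}), so $\int B=-\delta/2$.

In both cases Lemma \ref{corr} gives $\chi$ with $\beta:=B+(P-I)\chi<0$ on
$[0,\infty)$. Lemma \ref{expand}, with $\chi-e_1$ in place of $\chi$, yields
\[
R_{s,u}(y)\le1+h\beta(y)+h^2\sup\mathcal H_sv+Ch^3+Ch^2/(1+y).
\]
Choose $y_1$ with $C/(1+y_1)<\frac12|\sup\mathcal H_sv|$. On $[y_1,\infty)$ the
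negative $h^2$ term dominates the errors. On $[0,y_1]$ the term $h\beta$ dominates
them, since $\beta$ is continuous. So $\sup R_{s,u}<1$ for small $h$.

In the second case add $\delta\zeta$ instead, apply Lemma \ref{corr} to
$-s(r-2cm)-\delta m-(P-I)e_1$, and use $e_1-\chi$ in Lemma \ref{expand}.
\end{proof}

\subsection{Identifying the critical value}\label{crit}

We now prove Theorem \ref{T1}. Let $\omega$ be the probability density on $(0,\infty)$
proportional to $z^ae^{2c|a|z-qz^2}$. For $f$ smooth on $[0,\infty)$, of at most linear
growth and with $\int f\omega=0$, put
\[
w_f(z)=\frac{2}{\omega(z)}\int_0^zf(t)\omega(t)\,dt .
\]
The substitution $t=zt'$ shows that $w_f$ is smooth on $[0,\infty)$ with $w_f(0)=0$.
Moreover $\mathcal Lw_f=f$, and $\omega w_f\to0$ at infinity.

\medskip
\underline{Case 1: $0\le a<1$.} Let $\bar z$ be the mean of $\omega$. Take
$f=2cq(z-\bar z)$ and $w=2c+w_f$. Then $w(0)=2c$, and $\mathcal Lw+q$ is the constant
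\[
\Lambda=q+2c^2a-2cq\bar z .
\]
Equivalently, $(\omega w)'=2\omega\,(\Lambda-q+ca/z)$. L'H\^opital's rule, applied to
$\omega w/(\omega/z)$, gives $zw\to1-\Lambda/q$. The equation then gives $w'\to0$, so
$w$ is admissible.

For $v=tw$ and $s=-t$ we have $v(0)=-2cs$ and
\[
\mathcal H_sv=t\Lambda+\tfrac12t^2w^2 .
\]
If $\Lambda\ne0$, take $t$ small and of the opposite sign. As $w$ is bounded,
$\sup\mathcal H_sv<0$. By Lemmas \ref{transfer} and \ref{criteria}, for small $h$ the
chain freezes if $\Lambda<0$ and is stable if $\Lambda>0$.

It remains to find the sign of $\Lambda$. If $a=0$, then $\bar z=1/\sqrt{\pi q}$ and
\[
\Lambda=q-\sqrt{2q}/\pi ,
\]
which has the sign of $q-2/\pi^2$. If $a>0$, the identity $\int\omega'=0$ gives
$\Lambda=q-ca\int z^{-1}\omega\,dz$. Put $b=a/\sqrt{\pi q}$ and substitute
$t=\sqrt{2q}\,z$. Then $\Lambda$ has the sign of
\[
\int_0^\infty(t-b)t^{a-1}e^{bt-t^2/2}dt
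=\int_0^\infty t^ae^{-t^2/2}dt
-\int_0^\infty t^{a-1}\frac{d}{dt}\Bigl[(e^{bt}-1)e^{-t^2/2}\Bigr]dt .
\]
After integration by parts, this is the right side of (\ref{qc}) minus the left side.
So $\Lambda$ has the sign of $q-q_c(a)$.

\medskip
\underline{Case 2: $-1<a<0$.} The function $r$ is continuous and positive on
$[0,\infty)$, so by (\ref{rm}) there is $c_0>0$ with $r(y)\ge2c_0/(1+y)$. Since
$\int z^{-1}\omega\,dz=\infty$, we can choose $\delta>0$ with
\[
\Lambda:=q-\int\frac{c_0}{z+\delta}\,\omega(z)\,dz<0 .
\]
Take $f=\Lambda-q+c_0/(z+\delta)$. As in Case 1, $w_f$ is admissible. Let $s=-t$ with
$t>0$ small, and let $v$ be a straightening of $tw_f$. We can arrange that
\[
v(0)=0,\qquad \mathcal H_sv\le\frac{t\Lambda}2+\frac{tc_0}{z+\delta}.
\]
For $h\le\delta$ we have $h^2/(z+\delta)\le h/(1+y)$. Lemma \ref{expand} with $\chi=0$
therefore gives
\[
R_{s,u}(y)\le1-\frac{tc_0h}{1+y}+\frac{t\Lambda}2h^2+Ch^3+\frac{Ch^2}{1+y}.
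\]
So $\sup R_{s,u}<1$ for small $h$, and the chain freezes.

\medskip
\underline{Case 3: $a\ge1$, with $h$ and $p$ arbitrary.} Let
$u=\kappa\log\max(y,y_0)$ with $\kappa,y_0\in(0,1)$. Then
$\mathcal Du=(1-\kappa)E\ell+\kappa J$, where
\[
J(y)=E\log\frac{\max(y+\xi\epsilon,\ y_0e^{\ell})}{\max(y,y_0)} .
\]
For $y\le y_0$ the logarithm is at least $-h$, and on $\{\epsilon>1\}$ it is at least
$\log(1/y_0)$. Fix $y_0$ so small that $J\ge1$ on $[0,y_0]$.

For $y\ge y_0$ we have $J(y)\ge E\log(1+\xi\epsilon/y)$. This lower bound is continuous
in $y$. It is also strictly positive, as one sees by pairing $\epsilon$ with
$-\epsilon$ and using, for $0<t<1$,
\[
(1-t)^a\log(1-t)\ge(1-t)\log(1-t)\ge-t+t^2/2>-\log(1+t).
\]
Thus $J$ is positive, and bounded away from zero on bounded sets. Finally
$E\ell=h(1-p-r)$ is always at least $-h$, and is at least $h(1-p)/2$ for large $y$. So
$\inf\mathcal Du>0$ when $\kappa$ is close to $1$, and Lemma \ref{criteria}(d) gives
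stability. This completes the proof of Theorem \ref{T1}. \qed

\subsection{Moments of $\eta_k=1/\theta_k$}\label{mom}

We prove Theorem \ref{T2}. When $a=0$, every smooth $f>0$ satisfies
\[
\mathcal H_s(f'/f)=\frac{\frac12f''-qzf'}{f}-qs .
\]
For $\nu>0$ consider the Hermite function
\[
f_\nu(z)=\int_0^\infty t^{\nu-1}e^{-tz-t^2/(4q)}\,dt .
\]
Integration by parts gives $\frac12f_\nu''-qzf_\nu'=q\nu f_\nu$. Also
$f_\nu'=-f_{\nu+1}$ and $f_\nu\sim\Gamma(\nu)z^{-\nu}$ at infinity, and
\begin{equation}\label{robin}
-\frac{f_\nu'(0)}{f_\nu(0)}=2\sqrt q\ \frac{\Gamma((\nu+1)/2)}{\Gamma(\nu/2)}
=2c\nu\sqrt{\frac{q}{Q(\nu)}} .
\end{equation}

Suppose that $q>Q(s)$. By (\ref{robin}) there is $\delta>0$ such that $f=f_s+\delta$
satisfies $f'(0)=-2csf(0)$. The function $v=f'/f$ is admissible of index $0$, and
\[
\mathcal H_sv=-qs\delta/f\le-qs\delta/f(0)<0 .
\]
Lemmas \ref{transfer} and \ref{criteria}(b) give $\sup_kE\eta_k^s<\infty$.

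Suppose that $q<Q(s)$. The quantity (\ref{robin}) is less than $2cs$ at $\nu=s$ and
tends to infinity with $\nu$. So it equals $2cs$ for some $\nu>s$. Then
$v=f_\nu'/f_\nu$ is admissible, $v(0)=-2cs$, and $\mathcal H_sv=q(\nu-s)>0$. Lemmas
\ref{transfer} and \ref{criteria}(c) finish the proof. \qed

\subsection{Freezing at a fixed acceptance rate}\label{fixed}

We prove Theorem \ref{T3}. It is enough to find, for $a=-1$ and each small $h$, a
regular $u$ with $\sup\mathcal Du<0$. Indeed, by (\ref{dom}), replacing $-1$ by
$a\in(-1,0)$ changes $\mathcal Du$ by at most $C\sup_{x\ge1}|x^a-x^{-1}|$. This tends
to $0$ as $a\downarrow-1$, so Lemma \ref{criteria}(d) applies for $a$ close to $-1$.

So let $a=-1$, and put $L=\log(1/h)$ and $\gamma=h(1-p)$. The hypothesis $p>1/3$ allows
us to choose constants
\[
\frac{1-p}{2}<A<A_1<A_2<p .
\]
We regard a step as the Metropolis move $y\mapsto y+\xi\epsilon$, followed by a
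rescaling by $e^{-\gamma}$ after an acceptance or by $e^{hp}$ after a rejection.

\medskip
\underline{Step 1:} \emph{A function for large $y$.} Pair the proposals $\pm t$ with
$0<t<y$. Their contributions to $(P-I)y^2$ add up to
\[
\frac{y}{y+t}(2yt+t^2)+(t^2-2yt)=\frac{t^3}{y+t}.
\]
So $(P-I)y^2=O(1/y)$ at infinity, while $(P-I)y=m\sim-1/(2y)$. Fix $b>0$ so large that
$V(y)=1+by+y^2$ satisfies $(P-I)V<0$ for large $y$. Near $0$ we have $(P-I)V=O(y)$,
because $\alpha|\epsilon|\le y$. By (\ref{rev}), as $N\to\infty$,
\begin{equation}\label{fluxV}
\int_0^N(P-I)V\,\frac{dy}y
=\int_0^N\!\!\int_N^\infty\phi(x-y)\frac{V(x)-V(y)}{x}\,dx\,dy
\ \to\ \int_0^\infty2t^2\phi(t)\,dt=1 .
\end{equation}

Let $H(x)=\int_1^x\log(1+1/(\gamma t))\,dt$. This function is increasing and concave,
with
\[
xH''(x)=-\frac1{1+\gamma x},\qquad
\frac{\gamma x}{1+\gamma x}\le\gamma xH'(x)\le1 .
\]
Write $\Delta_H(y)=EH(V(Y))-H(V(y))$. We claim that
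\begin{equation}\label{far}
\Delta_H(y)\le-2+o(1)\qquad\text{as }(y,h)\to(\infty,0).
\end{equation}
On $\{|\epsilon|\le\sqrt y\}$ the Metropolis move multiplies $V$ by $1+o(1)$, and the
increment of $V$ on this event has second moment $(4+o(1))V$. Use Taylor's formula on
this event, concavity off it, and $(P-I)V<0$. The contribution of the move to
$\Delta_H$ is then at most $-(2+o(1))/(1+\gamma V)$.

For the rescaling, note that $yV'\le2V$ and $yV'\sim2V$. After an acceptance it lowers
$H(V)$, by at least $(2+o(1))\gamma V/(1+\gamma V)$ if $|\epsilon|\le\sqrt y$. After a
rejection, which has probability $o(1)$, it raises $H(V)$ by at most $2p/(1-p)$. Adding
the contributions proves (\ref{far}).

For $y$ in a bounded set we have $H'(V)=L+O(1)$. So concavity gives, uniformly on
bounded sets,
\begin{equation}\label{near}
\Delta_H(y)\le\bigl(L+O(1)\bigr)(P-I)V(y)+O(hL),
\end{equation}
where the last term accounts for the rescaling after a rejection.

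\medskip
\underline{Step 2:} \emph{A function for small $y$.} Write $t=\log(1/y)$. Let $W\ge0$
be smooth, zero for $t\le1$ and equal to $t^{-2}-t^{-5/2}$ for $t\ge2$. Put
\[
w(y)=-\frac{W(t)}{cy},
\]
which is Lebesgue integrable. For $y\ge1$ we have $(P-I)w=Pw<0$. For $y<1$,
\[
1-r(y)\le cy+y\int_y^\infty\phi(x-y)\frac{dx}x\le cy\,(t+C).
\]
Since $w\le0$, it follows that as $y\to0$,
\begin{equation}\label{small}
(P-I)w(y)\le(t+C)W(t)-e^{-y^2/2}\int_t^\infty W=-\tfrac13t^{-3/2}+O(t^{-2}).
\end{equation}
With $y_1=e^{-t_1}$, (\ref{rev}) gives
\begin{equation}\label{fluxw}
\int_{y_1}^\infty(P-I)w\,\frac{dy}y
=\int_{y_1}^\infty\!\!\int_0^{y_1}\phi(x-y)\frac{w(x)-w(y)}y\,dx\,dy\ \to\ -1
\quad(y_1\to0).
\end{equation}
Here the term in $w(x)$ equals $-(t_1+O(1))\int_{t_1}^\infty W$, and the term in $w(y)$
is at most $\int_0^{t_1}e^{t-t_1}W(t)\,dt\to0$ in absolute value.

We now truncate $w$ near zero. Let $T=LA_1/A_2$. Define $w_T$ by replacing $W(t)$ with
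$W(t)\zeta(t-T)$, where $\zeta$ is a smooth decreasing cutoff equal to $1$ on
$(-\infty,0]$ and to $0$ on $[1,\infty)$. The difference $w_T-w$ is non-negative, is
supported in $(0,1]$, and has integral at most $1/(cT)$. Hence for all $y>0$,
\begin{equation}\label{trunc}
A_1L\,(P-I)w_T(y)\le A_1L\,(P-I)w(y)+A_2\,e^{-((y-1)^+)^2/2}.
\end{equation}
Also $|yw_T'|\le Ce^T=Ch^{-A_1/A_2}$.

\medskip
\underline{Step 3:} \emph{Joining the two.} The function $B=(P-I)(AV+A_1w)$ is
continuous on $(0,\infty)$, and negative near $0$ and near $\infty$. By (\ref{fluxV})
and (\ref{fluxw}), $\int B\,dy/y=A-A_1<0$. Take $\chi$ from Lemma \ref{corr}; it does
not depend on $h$. Define
\[
u=h\bigl[A\,H(V)+L\,(A_1w_T+\chi)\bigr].
\]
This function is regular, because $H(x)-\gamma^{-1}\log x$ converges at infinity. The
rescaling changes $L(A_1w_T+\chi)$ by $O(hLe^T)$, which tends to $0$ with $h$. So by
(\ref{trunc}), uniformly in $y>0$,
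\[
\frac{\mathcal Du}{h}\le1-r-p+A\Delta_H+L\,(P-I)(A_1w+\chi)
+A_2e^{-((y-1)^+)^2/2}+o(1).
\]
Choose $y_0$ small and $N$ large, with the support of $\chi$ inside $(y_0,N)$. Outside
this interval $(P-I)\chi\le0$. There are three ranges.
\begin{itemize}
\item For $y\le y_0$, (\ref{near}) and (\ref{small}) bound the right side by
\[
(1-r)+(A_2-p)+L\bigl(Cy-\tfrac14A_1t^{-3/2}\bigr)+o(1).
\]
This is at most $(A_2-p)/2<0$ when $y_0$ and $h$ are small.
\item For $y\ge N$, (\ref{far}) bounds it by $(1-p-2A)/2<0$ when $N$ is large and $h$
is small.
\item With $y_0$ and $N$ now fixed, (\ref{near}) bounds it on $[y_0,N]$ by
$L\,[B+(P-I)\chi]+O(1)$. This tends to $-\infty$ uniformly as $h\to0$.
\end{itemize}
Thus $\sup\mathcal Du<0$ for all small $h$, and Theorem \ref{T3} is proved. \qed

\begin{rmk}
If $a\ge0$, then $r\le1/2$. So Lemma \ref{criteria}(d) with $u=0$ gives stability for
every $p<1/2$ and every $h$, which is essentially the argument of \cite{V1}. Theorem
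\ref{T3} shows that, with constant gain, the condition $p<1/2$ no longer suffices once
the density is unbounded. For $p=0.44$ and any small gain, the chain freezes on some
symmetric Beta distribution.
\end{rmk}

\begin{rmk}
Theorems \ref{T1} and \ref{T2} apply to the standard Normal density truncated to
$[-M,M]$, with thresholds that do not depend on $M$. (They say nothing about how long
freezing takes to begin.) They also show that a stable chain can be far from its
target. If $2/\pi^2<q<1/2$, choose $s<1$ with $Q(s)>q$. For small $h$ the chain is
stable and $\int\rho^{-s}\psi<\infty$, yet $E\rho(X_k)^{-s}$ grows exponentially.
\end{rmk}

\section{Conclusion}\label{concl}

With a constant gain, tuning a Metropolis sampler by its acceptances can stop it at the
boundary of the support. In the scaling of Basak and Biswas, the threshold depends only
on the exponent $a$ of the target at the boundary. For small gain the chain freezes for
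every $q$ if $a<0$, below $q=2/\pi^2$ if $a=0$, and below the root of (\ref{qc}) if
$0<a<1$. It never freezes if $a\ge1$.

We have not treated the critical values $q=q_c(a)$ and $q=Q(s)$, domains with corners,
or gains that decrease with time. We expect that the constant $1/3$ in Theorem \ref{T3}
cannot be lowered, but we have not proved this.

\end{document}
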